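\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Q}{\mathcal{Q}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\ISA}{\sqsubseteq}
\newcommand{\dlliter}{\textit{DL-Lite}_{\mathcal{R}}}
\newcommand{\tup}[1]{\langle#1\rangle}
\newcommand{\cert}{\mathit{cert}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\CQ}[1]{\mathrm{CQ}^{\neq#1}}
\newcommand{\UCQN}{\mathrm{UCQ}^{\neq}}
\newcommand{\NEXP}{\textsc{NExpTime}}
\newcommand{\pr}[1]{\mathsf{#1}}

\begin{document}

\title{QDEF beyond UCQs in OBDM:\\ Lower Bounds under Unique Names}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{QDEF beyond UCQs in OBDM}
\institute{}
\maketitle

\begin{abstract}
In Ontology-based Data Management (OBDM), a query is a \emph{perfect characterization} of a dataset if its certain answers are exactly that dataset. For $\dlliter$ ontologies and GLAV mappings, Cima, Croce, and Lenzerini showed that one can decide whether a union of conjunctive queries (UCQ) of this kind exists. We prove that, under the unique name assumption, existence is undecidable for \emph{every} language of constant-free queries that includes the conjunctive queries with one inequality. This holds for a fixed specification with a LAV mapping and a dataset of one constant. If two inequalities are available, it also holds for a fixed database and a mapping that only renames predicates. For first-order languages with one inequality, maximally sound characterizations are not computable. Finally, for ontologies without assertions and any language that includes UCQs with inequalities, we show that existence is \NEXP-complete for GLAV mappings, $\Sigma_2^p$-complete for LAV mappings and datasets of fixed arity, and $\Theta_2^p$-complete for GAV mappings.
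\end{abstract}

\section{Introduction}

Query definability (QDEF) asks whether a given set of tuples is the set of answers to some query. It has been studied for relational databases~\cite{CaDa15,BR17} and for Description Logic (DL) knowledge bases~\cite{Ortiz19,JLPW20}, where the query serves as an explanation of the tuples or as a referring expression for an individual.

Cima, Croce, and Lenzerini~\cite{CCL21} brought the problem to Ontology-based Data Management (OBDM), in which a database is linked to an ontology by a mapping, and later added negative examples~\cite{CCLswj}. They call a query a \emph{perfect}, \emph{complete}, or \emph{sound characterization} of a dataset $\lambda$ if its certain answers equal $\lambda$, include $\lambda$, or are included in $\lambda$. For $\dlliter$ ontologies, GLAV mappings, and unions of conjunctive queries (UCQs), they prove that the existence of a perfect characterization is decidable. They also prove that, for consistent systems, the best complete and the best sound characterizations are unique and computable.

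In this paper, we ask how far these results can be carried by enlarging the query language, which~\cite{CCL21} points to as a way of characterizing more datasets. The answer depends on the unique name assumption (UNA), although the UNA is irrelevant for UCQs. Without it nothing is gained: by an argument of Jung, Lutz, Pulcini, and Wolter~\cite{JLPW20}, first-order (FO) queries separate no more examples than UCQs do. With the UNA, a single inequality already characterizes new datasets. We show that a single inequality also makes existence undecidable, and that no further enlargement of the language restores decidability.

The closest lower bounds concern query \emph{answering}. Over $\dlliter$, answering is undecidable for UCQs with inequalities~\cite{Rosati07} and for conjunctive queries (CQs) with one inequality~\cite{GIKK15}. Recent work obtains undecidability without role inclusions, for CQs with inequalities or safe negation~\cite{MO25,MO26}. Such results do not transfer by themselves to definability, where the query is not part of the input. For instance, without the UNA, answering FO queries is undecidable while FO-definability is decidable. A reduction to definability must defeat all queries at once, including the query that describes the whole data of the reduction. Our results also differ from the undecidability of separability under $\mathcal{ELI}$ ontologies~\cite{FJLPW19}, which needs several positive examples and disappears when unions are allowed.

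Our contributions are the following. All of them assume the UNA and, as in~\cite{CCL21}, queries without constants and possibly infinite models.
\begin{itemize}
\item We give two reductions for $\dlliter$ in which either a fixed CQ with inequalities is a perfect characterization of a single constant, or no query at all is. In the first, the CQ has two inequalities, the database is fixed, and the mapping only renames predicates. In the second, the CQ has one inequality, and the ontology and a LAV mapping are fixed.
\item For ontologies without assertions, we determine the complexity of existence in every language that includes UCQs with inequalities (Table~\ref{tab}).
\item We show that the two approximations behave differently. A complete characterization that no language can improve is computable in polynomial time as an FO query. In any fragment of FO that includes CQs with one inequality, maximally sound characterizations are neither unique nor computable.
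\end{itemize}

\begin{table}[t]
\centering
\caption{Existence of perfect characterizations under the UNA. Here $\Q$ is any query language that includes UCQs with inequalities.}\label{tab}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Mapping & UCQ, $\dlliter$~\cite{CCL21} & $\Q$, no assertions & $\Q$, $\dlliter$\\
\midrule
GAV & $\Theta_2^p$-complete & $\Theta_2^p$-complete & undecidable\\
LAV & coNP-complete & $\Sigma_2^p$-complete (fixed arity) & undecidable\\
GLAV & in \textsc{coNExpTime} & \NEXP-complete & undecidable\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:frame} gives a semantic test for definability in arbitrary languages. Section~\ref{sec:enc} presents the encoding shared by the two reductions. Sections~\ref{sec:ex} and~\ref{sec:comp} deal with existence and computation, and Section~\ref{sec:concl} lists open questions.

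\section{Preliminaries}\label{sec:prel}

We follow the notation of~\cite{CCL21}.

\paragraph{Ontologies and Mappings:}
A basic role is an atomic role $P$ or its inverse $P^-$. A basic concept is an atomic concept or $\exists R$, for a basic role $R$. A $\dlliter$ ontology~\cite{CDLLR07} is a finite set of inclusions $Y_1\ISA Y_2$ and disjointness assertions $Y_1\ISA\neg Y_2$, where $Y_1,Y_2$ are both basic concepts or both basic roles.

A GLAV mapping is a finite set of assertions $q_\S\to q_\O$, where $q_\S$ is a CQ over a source schema, $q_\O$ is a CQ over the ontology, and the two have the same target list. We omit target lists. Every variable of $q_\S$ occurs in one of its atoms, and mappings do not mention $\top$ or $\bot$. In a GAV (resp., LAV) mapping, each $q_\O$ (resp., $q_\S$) is one atom without existential variables.

\paragraph{OBDM Systems:}
An OBDM system $\Sigma=\tup{J,D}$ consists of a specification $J=\tup{\O,\S,\M}$ (ontology, source schema, and mapping) and a finite $\S$-database $D$, whose set of constants is $\dom(D)$. The chase $\M(D)$ has one \emph{block} for each assertion $q_\S\to q_\O$ and each answer $\vec c$ to $q_\S$ over $D$. The block is the body of $q_\O$, with $\vec c$ in place of the target list and fresh \emph{nulls} in place of the existential variables.

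An interpretation $\I$ is a \emph{model} of $\Sigma$ if it satisfies $\O$, the function $c\mapsto c^\I$ is injective on $\dom(D)$, and this function extends to a homomorphism from $\M(D)$ to $\I$. Injectivity is the UNA, and the last condition says that $\M$ is satisfied. The \emph{canonical structure} is obtained by chasing $\M(D)$ with the inclusions of $\O$, always using fresh witnesses. If it violates no disjointness assertion, it is a model, and so $\Sigma$ is consistent.

\paragraph{Queries:}
A \emph{query} $q$ of arity $n$ assigns to each interpretation $\I$ a relation $q^\I\subseteq(\Delta^\I)^n$ that does not depend on how constants are interpreted. This covers the constant-free formulas of FO (with equality), fixpoint logic, second-order logic, and so on. A \emph{query language} is any set of queries. We write $\CQ{r}$ for the CQs with at most $r$ inequalities between variables, and $\UCQN$ for the UCQs with any number of them. Variables range over $\Delta^\I$. For roles $F_1,\dots,F_m$, the expression $[F_1\cdots F_m](y,y')$ abbreviates a path of atoms from $y$ to $y'$ through fresh existential variables.

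The set $\cert^D_{q,J}$ of \emph{certain answers} consists of the tuples $\vec c\in\dom(D)^n$ with $\vec c^{\,\I}\in q^\I$ in every model $\I$ of $\Sigma$.

\paragraph{Characterizations:}
A $D$-dataset is a set $\lambda\subseteq\dom(D)^n$, where $n\ge1$. A query $q$ is a \emph{complete} $\Sigma$-characterization of $\lambda$ if $\lambda\subseteq\cert^D_{q,J}$, a \emph{sound} one if $\cert^D_{q,J}\subseteq\lambda$, and a \emph{perfect} one if both hold. A complete (resp., sound) $q\in\Q$ is \emph{$\Q$-minimally complete} (resp., \emph{$\Q$-maximally sound}) if no complete (resp., sound) query in $\Q$ has a strictly smaller (resp., larger) set of certain answers, with respect to inclusion.

\section{Framework}\label{sec:frame}

A query cannot tell which objects of a model carry the names of the constants. This suggests considering all the ways in which the names could have been assigned.

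\begin{definition}
A \emph{placement} in a model $\I$ of $\Sigma$ is an injective function $h:\dom(D)\to\Delta^\I$ that extends to a homomorphism from $\M(D)$ to $\I$. The \emph{closure} $\cl(\lambda)$ is the set of tuples $\vec b\in\dom(D)^n$ such that every model $\I$ has a placement $h$ with $h(\vec a)=\vec b^{\,\I}$ for some $\vec a\in\lambda$.
\end{definition}

Let $q_\lambda\in\UCQN$ have one disjunct for each $\vec a\in\lambda$. Its body is $\M(D)$, with nulls read as variables and each constant $c$ replaced by a variable $y_c$, together with $y_c\neq y_d$ for all distinct $c,d\in\dom(D)$. Its target list is the tuple $y_{\vec a}$ of variables corresponding to $\vec a$.

The next proposition adapts the renaming argument of~\cite[Theorem~1]{JLPW20} to mappings and the UNA. We use it as a tool and claim no novelty for the argument. It plays the role that the automorphism test has for FO-definability in plain databases~\cite{ArDi16}.

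\begin{proposition}\label{prop:cl}
The query $q_\lambda$ is a complete $\Sigma$-characterization of $\lambda$, with certain answers $\cl(\lambda)$. Every complete $\Sigma$-characterization $q$ of $\lambda$ satisfies $\cl(\lambda)\subseteq\cert^D_{q,J}$. Hence, $q_\lambda$ is perfect if $\cl(\lambda)=\lambda$, and no query is perfect otherwise.
\end{proposition}

\begin{proof}
The answers to $q_\lambda$ in a model are the tuples $h(\vec a)$ with $h$ a placement and $\vec a\in\lambda$. So its certain answers are $\cl(\lambda)$, and they include $\lambda$ because $c\mapsto c^\I$ is a placement.

Let $q$ be complete, $\vec b\in\cl(\lambda)$, and $\I$ a model. Choose a placement $h$ and $\vec a\in\lambda$ with $h(\vec a)=\vec b^{\,\I}$. Reinterpreting each constant $c$ as $h(c)$ gives another model $\I'$. By completeness, $\vec b^{\,\I}=\vec a^{\,\I'}\in q^{\I'}=q^\I$.\qed
\end{proof}

Without the UNA, the same proof works with injectivity and the inequalities removed, and shows that no language improves on UCQs. With the UNA, the situation is different.

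\begin{example}\label{ex:main}
Let $\O=\{\exists P\ISA\neg\exists P^-,\ \exists P\ISA\neg\exists Q^-\}$, let $D=\{s_1(a_1),s_2(a_2,c,d),s_3(b)\}$, and let $\M$ consist of
\begin{align*}
s_1(x)&\to\exists z.\,P(x,z)\wedge Q(x,z),\\
s_2(x,y,y')&\to P(x,y)\wedge Q(x,y'),\\
s_3(x)&\to\exists z,z'.\,P(x,z)\wedge Q(x,z').
\end{align*}
The only certain answer to $q_1=\{(x)\mid\exists y.\,P(x,y)\wedge Q(x,y)\}$ is $(a_1)$. The only certain answer to $q_2=\{(x)\mid\exists y,y'.\,P(x,y)\wedge Q(x,y')\wedge y\neq y'\}$ is $(a_2)$. No UCQ characterizes $\{(a_2)\}$ perfectly, since an endomorphism of $\M(D)$ sends $a_2$ to $b$.

Now let $\lambda=\{(a_1),(a_2)\}$. In a model, let $o,o'$ be witnesses for the nulls $z,z'$ attached to $b$. If $o=o'$, swapping $a_1$ and $b$ is a placement. Otherwise, we swap $a_2$ and $b$, and send $c,d$ to $o,o'$. This is injective, since $\O$ keeps $o,o'$ apart from $a_1,a_2,b$. Thus $(b)\in\cl(\lambda)$, and $\lambda$ has no perfect characterization in any language.
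\end{example}

\section{Encoding}\label{sec:enc}

In this section, we reduce all the defining relations of a group to one requirement: every path with a certain sequence of labels ends where it starts. Role inclusions were already used in~\cite{GIKK15} to make one query enforce several rules. Since placements are injective, we need in addition that a path violating the requirement never repeats an object.

Fix a finitely presented group $G$ whose word problem is many-one complete for the recursively enumerable (r.e.) sets. Such a group is provided by the Novikov--Boone construction~\cite[Chapter~12]{Rotman}. Let the finite set $X\subseteq G$ consist of $1$, the generators, the elements represented by prefixes of relators, and the inverses of all these. For a word $w$ over $X$, we write $w=1$ if $w$ represents the identity.

A \emph{triangle} is a triple $(g_0,g_1,g_2)\in X^3$ with $g_0g_1g_2=1$. We will use the following fact.
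\begin{quote}
$(*)$ If $f$ maps $X$ into a group, $f(1)=1$, and $f(g_0)f(g_1)f(g_2)=1$ for every triangle, then $f$ extends to a homomorphism on $G$.
\end{quote}
Indeed, $f(g^{-1})=f(g)^{-1}$, and $f(gg')=f(g)f(g')$ whenever $g,g',gg'\in X$. So $f$ evaluates every prefix of a relator letter by letter. Its values on the generators therefore satisfy the relators, and the resulting homomorphism agrees with $f$ on $X$.

Let $k$ be the number of triangles plus five. We call $0,\dots,k-1$ \emph{colours}, and compute with them modulo $k$. The colours other than $k-1$ are \emph{bases}. Each base $i$ gets a triangle $\tau_i$: we put $\tau_0=\dots=\tau_3=(1,1,1)$, and let $\tau_4,\dots,\tau_{k-2}$ list all triangles. For $j\in\{0,1,2\}$, let $X_j=X$, and let $\ell(i,j)$ be the entry $g_j$ of $\tau_i$. For every other colour $j$, let $X_j=\{1\}$ and $\ell(i,j)=1$.

\begin{definition}
A \emph{frame} consists of a set $C_j$ for each colour $j$, and a relation $E_{j,g}\subseteq C_j\times C_{j+1}$ for each $g\in X_j$, such that every element of $C_j$ has an $E_{j,g}$-successor. For a base $i$, an \emph{$i$-tour} is a sequence $o_0,\dots,o_k$ such that, for each $t\in[1,k]$, we have $(o_{t-1},o_t)\in E_{j,\ell(i,j)}$ with $j=i+t-1$.
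\end{definition}

A tour, or any other path, is \emph{closed} if its endpoints coincide, and \emph{open} otherwise. We compose relations from left to right. For $g\in X$, let $L_g=E_{0,g}E_{1,1}\cdots E_{k-1,1}$. For a word $w=g_1\cdots g_n$, let $L_w=L_{g_1}\cdots L_{g_n}$.

\begin{lemma}\label{lem:group}
If all tours of a frame are closed and $w=1$, then $L_w$ is the identity on $C_0$.
\end{lemma}

\begin{proof}
The composition of the relations along an $i$-tour is total on $C_i$ and contained in the identity, so it is the identity. Recall also that a relation with a left and a right inverse under composition is a bijection.

Let $T=E_{3,1}\cdots E_{k-1,1}$. By the tours with bases $0,1,2,3$, all four rotations of the product $E_{0,1}E_{1,1}E_{2,1}T$ are identities. Hence its four factors are bijections. We identify $C_1,C_2,C_3$ with $C_0$ along the first three factors, after which all four are the identity $\mathit{id}$.

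Let $i\ge4$ be a base, $\tau_i=(g_0,g_1,g_2)$, and $F=E_{0,g_0}E_{1,g_1}E_{2,g_2}$. Split $T$ at colour $i$ as $T'T''$. By the $i$-tours, $T''FT'$ is the identity on $C_i$. Therefore
\[
F=TFT=T'(T''FT')T''=T'T''=\mathit{id}.
\]
This holds for every triangle. The triangles $(g,g^{-1},1)$ and $(1,g^{-1},g)$ show that $E_{1,g^{-1}}$ is a bijection with inverse $E_{0,g}=E_{2,g}$. The triangle $(g,1,g^{-1})$ then gives $E_{2,g^{-1}}=E_{1,g^{-1}}$. As $X$ is closed under inverses, $E_{0,g}$, $E_{1,g}$, and $E_{2,g}$ are the same permutation $f(g)$ of $C_0$, for each $g\in X$. By $(*)$, $f$ extends to a homomorphism on $G$. Since $L_g=f(g)$, the claim follows.\qed
\end{proof}

Let $\O_G$ be the ontology with the following inclusions:
\begin{align}
&C_j\ISA\exists E_{j,g},\quad \exists E_{j,g}\ISA C_j,\quad \exists E_{j,g}^-\ISA C_{j+1}
&&(j\text{ a colour},\ g\in X_j),\label{ax:frame}\\
&E_{j,\ell(i,j)}\ISA R_t
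&&(i\text{ a base},\ t\in[1,k],\ j=i+t-1).\label{ax:tour}
\end{align}
Every model of $\O_G$ yields a frame, and each of its tours is an $R_1\cdots R_k$-path.

The \emph{standard frame} has $C_j=G\times\{j\}$, and its $E_{j,g}$-edges lead from $(u,j)$ to $(ug,j+1)$. We turn it into a model of $\O_G$ by giving each $R_t$ the least extension required by~(\ref{ax:tour}).

\begin{lemma}\label{lem:std}
In the standard frame, every $R_1\cdots R_k$-path is a closed tour.
\end{lemma}

\begin{proof}
An $R_t$-edge leaving colour $j$ can only be due to the base $i=j-t+1$. This value is constant along the path, which is therefore an $i$-tour. The tour multiplies the group component by the product of a rotation of $\tau_i$, which is $1$.\qed
\end{proof}

\section{Existence}\label{sec:ex}

We study the following problem from~\cite{CCL21}. No query occurs in the input, so it makes sense for every query language $\Q$.

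\begin{center}
\framebox{\begin{tabular}{p{0.15\linewidth}p{0.74\linewidth}}
\textsc{Problem}: & \textbf{QDEF($\mathcal{L}_\O$, $\mathcal{L}_\M$, $\Q$)}\\
\textsc{Input}: & A system $\Sigma=\tup{J,D}$ with ontology in $\mathcal{L}_\O$ and mapping in $\mathcal{L}_\M$, and a $D$-dataset $\lambda$.\\
\textsc{Question}: & Does $\lambda$ have a perfect $\Sigma$-characterization in $\Q$?
\end{tabular}}
\end{center}

In our first reduction, the database is a path $p_0,\dots,p_k$ together with an isolated constant $a$. A placement that sends $a$ to $p_0$ has to move the path elsewhere, and the word problem determines whether every model has room for it. A similar displacement argument is used for query answering in~\cite{MO26}.

\begin{theorem}\label{th:data}
There are a schema $\S$, a GAV$\cap$LAV mapping $\M$, an $\S$-database $D$, a dataset $\lambda=\{(a)\}$, and a query $q\in\CQ{2}$ with the following property. From each nonempty word $w$ over $X$, one can compute a $\dlliter$ ontology $\O_w$ such that $\Sigma_w=\tup{\tup{\O_w,\S,\M},D}$ is consistent and:
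\begin{enumerate}
\item if $w\neq1$, then $q$ is a perfect $\Sigma_w$-characterization of $\lambda$;
\item if $w=1$, then no query is a perfect $\Sigma_w$-characterization of $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D=\{s(a)\}\cup\{r_t(p_{t-1},p_t)\mid t\in[1,k]\}$, and let $\M$ copy $s$ to a concept $A$ and each $r_t$ to $R_t$. Let
\[
q=\{(x)\mid\exists y,y'.\ A(x)\wedge[R_1\cdots R_k](y,y')\wedge y\neq y'\wedge x\neq y\}.
\]
By the UNA, $(a)$ is a certain answer to $q$ under any ontology.

Let $F_1,\dots,F_m$ be the sequence of roles $E_{j,g}$ whose composition defines $L_w$. Extend $\O_G$, using fresh roles $W_0,\dots,W_m$, with
\[
A\ISA\exists W_0,\qquad
\exists W_{l-1}^-\ISA\exists W_l,\quad W_l\ISA F_l\quad(l\in[1,m]),\qquad
\exists W_0^-\ISA\neg\exists W_m^-.
\]
The ontology $\O_w$ consists of this extension, a copy of it in which all symbols except $A,R_1,\dots,R_k$ are primed, the inclusion $\exists R_1\ISA A$, and assertions making the $2k$ concepts $C_j,C'_j$ pairwise disjoint.

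In the canonical structure, constants belong to none of these $2k$ concepts, and every other element belongs to exactly one. An element has an incoming $W_l$-edge (resp., $W'_l$-edge) only if it was created as a witness for that role. So no disjointness assertion is violated, and $\Sigma_w$ is consistent.

\smallskip\noindent\textbf{Case $w\neq1$:}
Take the disjoint union of $\M(D)$ and two standard frames, one for each copy. Add the domain of $R_1$ to $A$. Let $W_0$ link every element of $A$ to $(1,0)$, and let $W_l$ consist of the $l$-th edge of the $F_1\cdots F_m$-path that starts at $(1,0)$. This path ends at $(w,0)\neq(1,0)$. Doing the same for the primed copy, we obtain a model.

By Lemma~\ref{lem:std}, its only open $R_1\cdots R_k$-path is $p_0,\dots,p_k$. Thus $(p_0)$ is not an answer to $q$. The only constants in $A$ are $a$ and $p_0$, so $q$ is perfect.

\smallskip\noindent\textbf{Case $w=1$:}
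Let $\I$ be any model. The object $p_0^\I$ belongs to at most one of the concepts $C_j,C'_j$. By symmetry, assume that it belongs to no unprimed one.

Since $A^\I\neq\emptyset$, there is a $W_1\cdots W_m$-path from an object in $\exists W_0^-$ to an object in $\exists W_m^-$. These objects are distinct and related by $L_w$. By Lemma~\ref{lem:group}, the unprimed frame has an open tour $o_0,\dots,o_k$. Its objects are pairwise distinct, because only $o_0$ and $o_k$ have the same colour. All of them differ from $p_0^\I$. Moreover, $p_0^\I\in A^\I$, because $\exists R_1\ISA A$.

Hence $h(a)=p_0^\I$ and $h(p_t)=o_t$, for $t\in[0,k]$, define a placement. So $(p_0)\in\cl(\lambda)$, and no query is perfect by Proposition~\ref{prop:cl}.\qed
\end{proof}

Since the mapping only renames predicates, this is also a result about knowledge bases. In the terminology of~\cite{JLPW20}, the proof shows that under the UNA weak FO-separability of $a$ from $p_0$ is undecidable for $\dlliter$, over a fixed set of facts.

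The second reduction fixes the specification and removes the inequality $x\neq y$. Instead, the query reaches $y$ from $x$ by a path of bounded length. To keep the frame within this distance, we attach it to a hub, in the manner of the spy-point technique~\cite{BlSe95}. The remaining inequality then has two tasks: it closes the tours, and it forces successive objects of colour $0$ to use the same hub. The colour $k-1$ was not made a base in order to leave room for the second task.

\begin{theorem}\label{th:spec}
There are a specification $J$ with a $\dlliter$ ontology and a LAV mapping, a dataset $\lambda=\{(a)\}$, and a query $q\in\CQ{1}$ with the following property. From each word $w$ over $X$, one can compute a database $D_w$ such that $\Sigma_w=\tup{J,D_w}$ is consistent and:
\begin{enumerate}
\item if $w\neq1$, then $q$ is a perfect $\Sigma_w$-characterization of $\lambda$;
\item if $w=1$, then no query is a perfect $\Sigma_w$-characterization of $\lambda$.
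\end{enumerate}
\end{theorem}

\begin{proof}
The ontology extends $\O_G$ with the following assertions, for all bases $i$, all $j\in[0,k-1]$, and all $g\in X_j$. Subscripts of $R$ are not reduced modulo $k$.
\begin{align}
&C_i\ISA\exists H,\qquad H\ISA R_{k+1},\qquad H^-\ISA R_{k+2},\label{ax:pad}\\
&C_0\ISA\exists P,\qquad P^-\ISA R_1,\qquad E_{j,g}\ISA R_{j+2},\qquad P\ISA R_{k+2},\label{ax:hub}\\
&P^-\ISA N,\qquad E_{j,g}\ISA N,\label{ax:near}\\
&K\ISA\neg\exists R_1,\qquad K\ISA\neg\exists R_{k+2}^-,\qquad \pr{First}\ISA\neg\pr{Last}.\label{ax:disj}
\end{align}
The mapping has the following LAV assertions, with one predicate $s_g$ for each $g\in X$:
\begin{align*}
\mathit{init}(x,x',y)\to{}&\exists v,z.\ A(x)\wedge A(x')\wedge K(x)\wedge K(x')\wedge K(y)\\
&\quad\wedge N(x,v)\wedge N(x',v)\wedge N(v,v)\wedge P(z,v)\\
&\quad\wedge\pr{First}(z)\wedge[E_{0,1}\cdots E_{k-2,1}](z,y),\\
s_g(y,y')\to{}&K(y')\wedge[E_{k-1,1}E_{0,g}E_{1,1}\cdots E_{k-2,1}](y,y'),\\
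\mathit{fin}(y)\to{}&\exists z.\ E_{k-1,1}(y,z)\wedge\pr{Last}(z),\\
\mathit{pat}(x,y,y')\to{}&[N^{k+1}](x,y)\wedge[R_1\cdots R_{k+2}](y,y').
\end{align*}
For $w=g_1\cdots g_n$, let
\[
D_w=\{\mathit{init}(a,b,p_0),\ \mathit{fin}(p_n),\ \mathit{pat}(a,c,d)\}\cup\{s_{g_l}(p_{l-1},p_l)\mid l\in[1,n]\}.
\]
We call the null created for $v$ the \emph{hub}. In $\M(D_w)$, an $L_1L_w$-path leads from the null in $\pr{First}$ to the null in $\pr{Last}$, and $K$ holds for all constants except $c$ and $d$. Let
\[
q=\{(x)\mid\exists y,y'.\ A(x)\wedge[N^{k+1}](x,y)\wedge[R_1\cdots R_{k+2}](y,y')\wedge y\neq y'\}.
\]
By the $\mathit{pat}$ block and the UNA, $(a)$ is a certain answer to $q$. We call an $R_1\cdots R_{k+2}$-path a \emph{walk}, and we call an object \emph{near} if an $N^{k+1}$-path leads to it from $b$.

In the canonical structure, $\pr{First}$ and $\pr{Last}$ hold for different nulls. The constants $a,b$ have only $N$-edges. The constants $p_l$ have only the colour $k-1$, which gives them no outgoing $R_1$-edge and no incoming $R_{k+2}$-edge. So~(\ref{ax:disj}) holds, and $\Sigma_w$ is consistent.

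\smallskip\noindent\textbf{Case $w\neq1$:}
We build a model from the standard frame as follows.
\begin{itemize}
\item Add each $p_l$ as a duplicate of $(g_1\cdots g_l,k-1)$, with the same colour and the same incoming and outgoing $E$-edges.
\item Give each object of a base colour its own fresh $H$-successor.
\item Add a hub $\sigma$, and let $P=C_0\times\{\sigma\}$, $\pr{First}=\{(1,0)\}$, and $\pr{Last}=\{(w,0)\}$.
\item Add $a$ and $b$, with $N$-edges from $a$, $b$, and $\sigma$ to $\sigma$. Let $A=\{a,b\}$ and $K=\{a,b,p_0,\dots,p_n\}$.
\item Add the $\mathit{pat}$ block, which shares only $a$ with the rest, and close the structure under the role inclusions.
\end{itemize}
The inclusions and the mapping hold by construction. The first two assertions in~(\ref{ax:disj}) hold for the same reason as in the canonical structure, and the third holds because $w\neq1$. Every near object is $\sigma$ or has a colour. We check that all walks from such objects are closed.

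Consider a walk from an object $o$ of colour $i$. Since $o$ has an $R_1$-edge, $i$ is a base. The $R_t$-edges that~(\ref{ax:hub}) adds between coloured objects leave a colour $j$ with $j-t+1=k-1$ modulo $k$, so the first $k$ steps cannot use them. As in Lemma~\ref{lem:std}, these steps form an $i$-tour. The tour returns to $o$, because no object of a base colour was duplicated. Since $i\neq k-1$, the only $R_{k+1}$-edge from $o$ leads to its $H$-successor. The only $R_{k+2}$-edge from there leads back to $o$.

A walk from $\sigma$ is at colour $0$ after one step, and at colour $k-1$ after $k$ steps. Objects of that colour have no $H$-successor, so step $k+1$ leads to colour $0$. The only $R_{k+2}$-edge from there leads to $\sigma$.

Thus $(b)$ is not an answer to $q$ in this model. Since $A=\{a,b\}$, the query $q$ is perfect.

\smallskip\noindent\textbf{Case $w=1$:}
Let $\I$ be any model. Fix a homomorphism from $\M(D_w)$ to $\I$ that extends the interpretation of the constants, and let $\sigma$ be the image of the hub. We first show that some walk from a near object is open. Suppose that none is.

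Let $U_0$ be the set of objects in $C_0^\I$ with a $P$-edge to $\sigma$. For $j\in[0,k-2]$, let $U_{j+1}$ be the set of all $E_{j,g}$-successors of objects in $U_j$, for $g\in X_j$. By~(\ref{ax:near}) and the $N$-loop at $\sigma$, the object $\sigma$ and all objects in $U_0,\dots,U_{k-1}$ are near.

Let $o'$ be an $E_{k-1,1}$-successor of an object in $U_{k-1}$. Then $o'\in C_0^\I$, so $o'$ has a $P$-successor $\sigma'$. By~(\ref{ax:hub}), there is a walk from $\sigma$ through $U_0,\dots,U_{k-1}$ and $o'$ to $\sigma'$. Hence $\sigma'=\sigma$ and $o'\in U_0$. The sets $U_j$, with the $E_{j,g}$-edges that leave them, therefore form a frame.

By~(\ref{ax:pad}), every tour of this frame extends to a walk with the same endpoints, so it is closed. By Lemma~\ref{lem:group}, $L_1L_w$ is the identity on $U_0$. But the image of the null in $\pr{First}$ lies in $U_0$, and $L_1L_w$ relates it to an object in $\pr{Last}$. This contradicts~(\ref{ax:disj}).

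So there is an open walk from a near object $o$ to an object $o'$. By~(\ref{ax:disj}), neither $o$ nor $o'$ is in $K^\I$. The function
\[
h(a)=b^\I,\quad h(b)=a^\I,\quad h(c)=o,\quad h(d)=o',\quad h(p_l)=p_l^\I
\]
is therefore injective. It extends to the $\mathit{pat}$ block by the choice of $o$ and $o'$. It extends to the other blocks because they are symmetric in $a,b$ and do not mention $c,d$. Hence $(b)\in\cl(\lambda)$, and no query is perfect by Proposition~\ref{prop:cl}.\qed
\end{proof}

\begin{corollary}
QDEF($\dlliter$, LAV, $\Q$) is undecidable for every $\Q\supseteq\CQ{1}$, even for a fixed specification and dataset. QDEF($\dlliter$, GAV$\cap$LAV, $\Q$) is undecidable for every $\Q\supseteq\CQ{2}$, even for a fixed mapping, database, and dataset. If $\Q\supseteq\UCQN$, then both problems and QDEF($\dlliter$, GLAV, $\Q$) are co-r.e.-complete.
\end{corollary}

\begin{proof}
Theorems~\ref{th:data} and~\ref{th:spec} give many-one reductions from the complement of the word problem. As for membership, the models of a system are those of a computable FO sentence, so the certain answers to FO queries are r.e. By Proposition~\ref{prop:cl}, an instance is negative exactly when $q_\lambda$ has a certain answer outside $\lambda$.\qed
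\end{proof}

We now consider ontologies without assertions, which isolates the contribution of the mapping. A model may identify a null with a constant, and two inequalities can force it to choose between two constants. This is the source of hardness for query answering with inequalities in data exchange~\cite{Madry05,ABR11}. To make it work against all queries, we combine it with a parity gadget in the style of~\cite{CFI92}.

A \emph{test} consists of a mapping $\M_0$, a database $D_0$ with $\dom(D_0)=\{0,1\}$, and a Boolean CQ $\psi$ over the predicates of $\M_0(D_0)$ and a fresh role $\pr{Val}$. We require two properties of a distinguished role $\pr{Has}$.
\begin{itemize}
\item In each assertion of $\M_0$, the second argument of each $\pr{Has}$ atom is an existential variable that occurs nowhere else. Let $Z$ be the set of nulls created for such variables.
\item In $\psi$, the roles $\pr{Has}$ and $\pr{Val}$ occur only in pairs $\pr{Has}(v,z)\wedge\pr{Val}(z,x)$, where $z$ occurs nowhere else. The variables other than these $z$ are called \emph{outer}.
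\end{itemize}
An assignment $\alpha:Z\to\{0,1\}$ \emph{passes} the test if $\psi$ is false in $\M_0(D_0)\cup\{\pr{Val}(z,\alpha(z))\mid z\in Z\}$.

\begin{lemma}\label{lem:test}
From a test one can compute in polynomial time a system with $\O=\emptyset$, a dataset $\lambda=\{(a)\}$, and a query $q\in\CQ{2}$, such that $q$ is perfect if some assignment passes the test, and no query is perfect otherwise. If $\M_0$ is LAV, then so is the new mapping.
\end{lemma}

\begin{proof}
The constants are $0,1,a,b,c$, and $u_{ij}$ for $i,j\in\{0,1\}$. We use fresh predicates $\pr{Own}$, $\pr{Link}$, $\pr{Sel}$, $\pr{Zero}$, and $\pr{One}$. Let $\psi(u)$ be $\psi$ with an additional atom $\pr{Own}(u,v)$ for each outer variable $v$. We choose $\M$ and $D$ so that $\M(D)$ consists of:
\begin{enumerate}
\item $\M_0(D_0)$ and, for all $i,j$, the atoms $\pr{Link}(u_{ij},z)$ for $z\in Z$ and $\pr{Own}(u_{ij},t)$ for every other term $t$ of $\M_0(D_0)$;
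\item $\pr{Sel}(a,u_{00})$, $\pr{Sel}(a,u_{11})$, $\pr{Sel}(b,u_{01})$, $\pr{Sel}(b,u_{10})$, $\pr{Zero}(0)$, $\pr{One}(1)$, all atoms $\pr{Own}(u_{ij},0)$ and $\pr{Own}(u_{ij},1)$, the atom $\pr{Val}(1,1)$, and $\pr{Val}(e,0)$ for every constant $e\notin\{1,c\}$;
\item $\pr{Link}(u_{01},c)$ and $\pr{Link}(u_{11},c)$;
\item the atoms of $\psi(u_{10})$ and of $\psi(u_{11})$, each copy with its own fresh nulls.
\end{enumerate}
For Part~1, give every source predicate four more arguments that hold the $u_{ij}$, and extend the right-hand sides of $\M_0$. Parts~2--4 are produced by one LAV assertion from one fact listing the nine constants. Let
\begin{align*}
q=\{(x)\mid\exists u,y,y_0,y_1.\ &\pr{Sel}(x,u)\wedge\psi(u)\wedge\pr{Link}(u,y)\\
&\wedge\pr{Zero}(y_0)\wedge\pr{One}(y_1)\wedge y\neq y_0\wedge y\neq y_1\}.
\end{align*}
Taking $u=u_{11}$ and $y=c$ shows that $(a)$ is a certain answer.

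Suppose that $\alpha$ passes the test. Replace each $z\in Z$ by $\alpha(z)$ in $\M(D)$, which gives a model. There, $u_{10}$ has no $\pr{Link}$-successors besides $0$ and $1$. Moreover, $\psi(u_{01})$ is false. Indeed, a match would send the outer variables to $0$, $1$, or nulls of $\M_0(D_0)$ outside $Z$, and each pair $\pr{Has},\pr{Val}$ would read a value of $\alpha$. Then $\alpha$ would not pass. So $(b)$ is not an answer. Only $a$ and $b$ have outgoing $\pr{Sel}$-edges, so $q$ is perfect.

Suppose that no assignment passes. Let $\I$ be a model, and let $\eta$ be a homomorphism from $\M(D)$ to $\I$ that extends the interpretation of the constants. Let $Y=\{e^\I\mid e\in\dom(D),\ e\neq c\}$. We use two permutations of the constants. Both swap $a$ with $b$ and fix $0,1,c$. The first swaps $u_{i0}$ with $u_{i1}$, for both $i$, and the second swaps $u_{0j}$ with $u_{1j}$, for both $j$. Each of them preserves Parts~1 and~2.

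If $\eta(z)\notin Y$ for some $z\in Z$, follow the first permutation, but send $c$ to $\eta(z)$. The function is injective. The two copies in Part~4 are exchanged, and Part~3 is satisfied because every $u_{ij}$ is linked to $\eta(z)$.

Otherwise, let $\alpha(z)=1$ if $\eta(z)=1^\I$, and $\alpha(z)=0$ if not. By Part~2, $\I$ has a $\pr{Val}$-edge from $\eta(z)$ to $\alpha(z)^\I$ for every $z\in Z$. Since $\alpha$ does not pass, $\psi(u_{00})$ and $\psi(u_{01})$ hold in $\I$. So the second permutation extends to Part~4, and it preserves Part~3.

In both cases a placement sends $a$ to $b^\I$. Hence $(b)\in\cl(\lambda)$, and Proposition~\ref{prop:cl} applies.\qed
\end{proof}

\begin{theorem}\label{th:empty}
Let $\Q\supseteq\UCQN$. Then:
\begin{enumerate}
\item QDEF($\emptyset$, GAV, $\Q$) is $\Theta_2^p$-complete;
\item QDEF($\emptyset$, LAV, $\Q$) is $\Sigma_2^p$-complete for datasets of any fixed arity;
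\item QDEF($\emptyset$, GLAV, $\Q$) is \NEXP-complete.
\end{enumerate}
The lower bounds hold for every $\Q\supseteq\CQ{2}$ and for datasets with a single tuple.
\end{theorem}

\begin{proof}
We begin with the upper bounds. By Proposition~\ref{prop:cl}, we must decide whether $\cl(\lambda)=\lambda$. View $\M(D)$ as an interpretation whose domain consists of $\dom(D)$ and the nulls. A \emph{quotient} is obtained from it by identifying terms, but never two constants. Every quotient is a model. Conversely, some quotient maps injectively and homomorphically into any given model, preserving the constants. So $\vec b\notin\cl(\lambda)$ if and only if some quotient has no placement that sends a tuple of $\lambda$ to $\vec b$.

For GAV, the only quotient is $\M(D)$. Its polynomially many possible atoms are tested in one round of parallel NP queries. One more NP query asks whether a placement sends a tuple of $\lambda$ outside $\lambda$. Two such rounds stay within $\Theta_2^p$~\cite{BuHa91}.

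For LAV and fixed arity, we guess a quotient of polynomial size for each of the polynomially many $\vec b\notin\lambda$, and verify the guesses in coNP.

For GLAV, we guess a quotient of exponential size for each of the at most exponentially many $\vec b\notin\lambda$. We then try all the exponentially many injective functions from $\dom(D)$ to that quotient. Blocks share no nulls, so such a function is a placement if and only if it extends to each block separately. There are exponentially many blocks, each of polynomial size, so this can be checked in exponential time.

We turn to the lower bounds, which we prove for $\lambda$ consisting of one unary tuple. Any higher arity is obtained by repeating the constant in $\lambda$ and the variable in the target list.

For GAV, the reduction in~\cite[Theorem~7]{CCL21} applies unchanged. It has $\O=\emptyset$ and $\lambda=\{(c)\}$, and its chase consists of concept atoms about two constants $c,c'$. On positive instances a CQ is perfect. On negative instances $c$ and $c'$ belong to the same concepts, so swapping them is a placement in every model.

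For LAV, let $\varphi(\vec x,\vec y)$ be a 3-CNF formula. It is $\Sigma_2^p$-complete to decide whether $\varphi(\alpha,\vec y)$ is unsatisfiable for some assignment $\alpha$ to $\vec x$~\cite{Stock76}. For each $x_i$, let $\M_0(D_0)$ contain $\pr{Var}_i(v_i)$ and $\pr{Has}(v_i,z_i)$, with fresh nulls $v_i,z_i$. For each clause $\gamma$ and each triple $(t_1,t_2,t_3)\in\{0,1\}^3$ of values of its variables that satisfies it, let $\M_0(D_0)$ contain $\pr{Arg}_{\gamma,j}(e,t_j)$ for $j=1,2,3$, with a fresh null $e$. One LAV assertion of polynomial size produces all these atoms from the fact $s(0,1)$. Let $\psi$ have the body
\[
\bigwedge_i\bigl(\pr{Var}_i(v_i)\wedge\pr{Has}(v_i,z_i)\wedge\pr{Val}(z_i,x_i)\bigr)\wedge\bigwedge_{\gamma,j}\pr{Arg}_{\gamma,j}(e_\gamma,o_{\gamma,j}),
\]
where $o_{\gamma,j}$ is the $j$-th variable of $\gamma$. Then $\alpha$ passes the test exactly when $\varphi(\alpha,\vec y)$ is unsatisfiable, and Lemma~\ref{lem:test} applies.

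For GLAV, we reduce from succinct 3-SAT, which is \NEXP-complete~\cite{PaYa86}. The input is a circuit of NAND gates that maps the binary index of a clause to its three literals. The $j$-th literal is given by the $n$-bit address $\vec x^j$ of its variable and the value $y^j$ that falsifies it. The question is whether the formula so described is satisfiable.

Let $D_0$ contain $\mathit{bit}(0)$, $\mathit{bit}(1)$, and the truth table of NAND. A source CQ $\Gamma$, with one atom for each input bit and each gate, returns exactly the outputs $(\vec x^1,y^1,\vec x^2,y^2,\vec x^3,y^3)$ of the circuit. Let $\M_0$ consist of
\begin{align*}
\mathit{bit}(x_1)\wedge\dots\wedge\mathit{bit}(x_n)&\to\exists v,z.\ \pr{Has}(v,z)\wedge\bigwedge_i\pr{Adr}_i(v,x_i),\\
\Gamma&\to\exists e.\ \bigwedge_j\Bigl(\pr{Bad}_j(e,y^j)\wedge\bigwedge_i\pr{Lit}_{j,i}(e,x^j_i)\Bigr),
\end{align*}
where $i\in[1,n]$ and $j\in[1,3]$. The set $Z$ has exactly one null for each address. Let $\psi$ have the body
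\[
\bigwedge_j\Bigl(\pr{Has}(v_j,z_j)\wedge\pr{Val}(z_j,y^j)\wedge\pr{Bad}_j(e,y^j)\wedge\bigwedge_i\bigl(\pr{Lit}_{j,i}(e,x^j_i)\wedge\pr{Adr}_i(v_j,x^j_i)\bigr)\Bigr).
\]
A match of $\psi$ is a clause whose three literals are false under $\alpha$. So the assignments that pass are exactly the satisfying ones, and Lemma~\ref{lem:test} concludes the proof.\qed
\end{proof}

\section{Computation}\label{sec:comp}

The algorithms of~\cite{CCL21} compute the two best approximations in UCQ in exponential time. We ask whether they have counterparts in richer languages. For complete characterizations they do, and FO even avoids writing down the chase.

\begin{proposition}\label{prop:fo}
Given a system with a GLAV mapping and a dataset $\lambda$, one can compute in polynomial time an FO query whose certain answers are $\cl(\lambda)$. This query is $\Q$-minimally complete for every language $\Q\supseteq\mathrm{FO}$.
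\end{proposition}

\begin{proof}
Write $\M$ as a conjunction of universally quantified implications. Obtain $\M^*$ by replacing every source atom $s(\vec v)$ with $\bigvee_{s(\vec c)\in D}\vec v=y_{\vec c}$, where the variables $y_c$ are fresh. If these variables take distinct values, the disjunctions define an isomorphic copy of $D$. So $\M^*$ holds exactly when the values form a placement. Therefore the formula
\[
\exists(y_c)_{c\in\dom(D)}.\ \bigwedge_{c\neq d}y_c\neq y_d\ \wedge\ \M^*\ \wedge\ \bigvee_{\vec a\in\lambda}\vec x=y_{\vec a}
\]
has the same answers as $q_\lambda$ in every model. Proposition~\ref{prop:cl} gives the claim.\qed
\end{proof}

For sound characterizations, both uniqueness and computability~\cite[Proposition~2 and Theorem~5]{CCL21} are lost with the first inequality.

\begin{theorem}
Let $\Q\supseteq\CQ{1}$, and consider consistent systems with $\dlliter$ ontologies and LAV mappings.
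\begin{enumerate}
\item A dataset may have two $\Q$-maximally sound characterizations with different certain answers.
\item If $\Q$ is a set of FO formulas, then no algorithm computes a $\Q$-maximally sound characterization whenever one exists, even for a fixed specification and a fixed dataset with one constant.
\end{enumerate}
\end{theorem}

\begin{proof}
In Example~\ref{ex:main}, no query is perfect for $\{(a_1),(a_2)\}$. So $q_1$ and $q_2$ are both $\Q$-maximally sound, which proves the first item.

For the second, take the systems $\Sigma_w$ and the dataset $\{(a)\}$ of Theorem~\ref{th:spec}. If $w\neq1$, the query $q$ of that theorem is maximally sound. If $w=1$, no sound query has a certain answer, and $\{(x)\mid A(x)\wedge x\neq x\}$ is maximally sound. So a $\Q$-maximally sound characterization always exists, and any such query has $(a)$ as a certain answer if and only if $w\neq1$.

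Certain answers to FO queries are r.e. An algorithm as in the statement would thus make the set of words $w\neq1$ r.e. Since its complement is r.e.\ too, the word problem of $G$ would be decidable, a contradiction.\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

We have examined how far query definability in OBDM extends beyond UCQs under the UNA. For $\dlliter$ ontologies and LAV mappings, existence is undecidable in every language that includes CQs with one inequality. Within FO, the same threshold makes maximally sound characterizations uncomputable, whereas an optimal complete FO characterization can always be computed. Without ontology assertions, definability by arbitrary queries is decidable, and GLAV mappings make it \NEXP-complete.

The following questions are not settled by our proofs: (\emph{i}) whether one inequality suffices for undecidability with GAV mappings; (\emph{ii}) whether Theorem~\ref{th:data} has an analogue without role inclusions or without disjointness assertions; (\emph{iii}) what changes if only finite models are considered; and (\emph{iv}) the complexity of the LAV case of Theorem~\ref{th:empty} for datasets of unbounded arity.

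\end{document}
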